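# OPTIMAL RATES OF SCENARIO APPROXIMATION FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

We study how far the Wasserstein stability estimates for two-stage programs with complete linear recourse and $s$ random right-hand sides can be improved when the distribution is replaced by $n$ weighted scenarios that must serve all first-stage data. For optimal values, the worst error over all distributions on a cube has exact order $n^{-1-1/k}$, where $k\le s$ is an invariant of the dual feasible polytope. For $s=2$ and any fixed smooth, rapidly decreasing density, the optimal exponent is $2-2/(r+4)$, where $r$ is the highest order of a real zero of a rational function attached to the polytope. It equals $3/2$ for triangles and $8/5$ for quadrilaterals without parallel sides. For optimal solutions, given a density and a Lipschitzian gradient of the expected recourse, the rate $1/n$ of simple recourse is attainable exactly for zonotopes. Otherwise the error is at least of order $(\log n)/n$.

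*Key words.* Stochastic programs with recourse, quantitative stability, scenario generation, lower bounds, zonotopes.

## 1. Introduction

Consider the two-stage program

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(x)=\int_{\mathbb R^s}h(z-x)\,\mu(dz),\qquad h(t)=\min\{q^Ty:Wy=t,\ y\ge0\}.\tag{1.2}$$

Here $g$ is a convex function, $C$ is a nonempty closed convex set, and $\mu$ is a probability measure. We write $\varphi(\mu)$ for the optimal value and $\psi(\mu)$ for the solution set. The standing assumptions are:

(A1) $W$ maps the nonnegative orthant onto $\mathbb R^s$.

(A2) The set $D=\{u:W^Tu\le q\}$ contains more than one point.

(A3) $\mu$ has a finite first moment.

Then $D$ is a polytope, and $h$ is its support function $h_D(t)=\max_{u\in D}u\cdot t$. Every polytope other than a point arises in this way.

Römisch and Schultz [15] proved that $\varphi$ satisfies a Lipschitz estimate in the Wasserstein metric $\mathbf W_1$. If $Q_\mu$ is strongly convex near the optimal tenders $A\psi(\mu)$, these satisfy a Hölder estimate with exponent $1/2$. One of their motives was the approximation of $\mu$ by discrete measures. If $\mu$ has a density, however, every measure with $n$ atoms has $\mathbf W_1$-distance at least of order $n^{-1/s}$ from it [6]. So their estimates give at best $n^{-1/s}$ for values and $n^{-1/(2s)}$ for solutions.

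This paper asks what the best possible estimate gives for the best possible scenarios. Put

$$d_0(\mu,\nu)=\sup_{x\in\mathbb R^s}|Q_\nu(x)-Q_\mu(x)|,\qquad d_1(\mu,\nu)=\operatorname{Lip}(Q_\nu-Q_\mu).$$

Let $e_n(\mu)$ and $e_n'(\mu)$ be the infima of $d_0$ and $d_1$ over all probability measures $\nu$ with at most $n$ atoms. The distance $d_0$ is the largest error in the optimal value over all first-stage data. The distance $d_1$ plays the same role for solutions when $\nabla Q_\mu$ is Lipschitzian (Proposition 2.1). Lower bounds for $e_n$ and $e'_n$ therefore limit every stability estimate that is uniform in the first stage, whatever metric it uses.

Estimates of solutions by distances like $d_1$ are due to Shapiro [20] and to Römisch and Schultz [16]. Henrion and Römisch [9] formulated scenario generation as best uniform approximation of $Q_\mu$. The best rates we know of for general recourse are close to $1/n$. Heitsch, Leövey and Römisch [8] give conditions under which quasi-Monte Carlo methods approach $n^{-1+\varepsilon}$. Nikolov's discrepancy bounds [13] give $n^{-1}(\log n)^{s-1/2}$ for probabilities of polyhedra with prescribed facet directions, and $\nabla Q_\mu$ is composed of such probabilities. We are not aware of earlier lower bounds for nonseparable recourse.

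In §2 we show that the supremum of $e_n(\mu)$ over all measures on a cube has exact order $n^{-1-1/k}$, with $k=k(D)\le s$. For the recourse matrices with $s+1$ columns treated in [15, Theorem 3.4], the order is $n^{-1-1/s}$ for every single density with a finite moment of order greater than one.

For other recourse matrices, smooth densities can be approximated faster. In §3 we find the optimal exponent for every polygon $D$ and every density in the Schwartz class. For instance, let $\mu$ be a nondegenerate normal distribution on $\mathbb R^2$, and let

$$h(t)=\max\{0,\ t_1,\ t_2,\ a(t_1+t_2)\},\qquad a\ge\tfrac12 .\tag{1.3}$$

Then $e_n(\mu)$ has exact order $n^{-3/2}$ for $a=\frac12$, $n^{-2}$ for $a=1$, and $n^{-8/5}$ for all other $a$.

In §4 we show, in any dimension and for any density, that $e'_n(\mu)=O(1/n)$ if and only if $D$ is a zonotope, that is, a sum of segments. Otherwise $e_n'(\mu)$ is at least of order $(\log n)/n$. This order is attained for $s=2$ and Schwartz densities.

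Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $D$ and, unless stated otherwise, on $\mu$. They never depend on $n$ or $\nu$, and $n\ge2$ throughout. Since $e_n$ and $e_n'$ are nonincreasing, lower bounds need only be proved for large $n$.

## 2. Approximation of optimal values

We begin with the meaning of the two distances. The upper estimates below are well known [15], [16], [20].

**PROPOSITION 2.1.** *Let $\mu,\nu$ satisfy (A3).*

(i) *If $\varphi(\mu)$ is finite, then $|\varphi(\mu)-\varphi(\nu)|\le d_0$. The supremum of the left side over the problems with $A=I$, $C=\mathbb R^s$, $g(x)=c\cdot x$, $c\in D$, equals $d_0$.*

(ii) *Let $x\in\psi(\mu)$, $x'\in\psi(\nu)$ and $\kappa>0$. If $Q_\mu-\kappa|\cdot|^2$ is convex on the segment $[Ax,Ax']$, then $|Ax-Ax'|\le d_1/\kappa$.*

(iii) *Let $\nabla Q_\mu$ have Lipschitz constant $L_\mu$. Denote by $x_c(\cdot)$ the solution for $A=I$, $C=\mathbb R^s$, $g(x)=\frac12|x|^2+c\cdot x$. Then*
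$$d_1/(1+L_\mu)\le\sup_{c\in\mathbb R^s}|x_c(\mu)-x_c(\nu)|\le2d_1 .$$

**PROOF.** The inequality in (i) is clear. Since $Q_\mu(x)-h(-x)$ is bounded, conjugate duality gives $Q_\mu(x)=\sup_{c\in D}(\varphi_c(\mu)-c\cdot x)$, where $\varphi_c$ is the optimal value for the cost $c$. The same holds for $\nu$, which proves (i).

In (ii), the objective of $P(\mu)$ increases from $x$ to $x'$ by at least $\kappa|Ax-Ax'|^2$ and by at most $d_1|Ax-Ax'|$. The upper bound in (iii) follows in the same way.

Finally, let $Q_\nu$ be differentiable at $x$, and put $c=-x-\nabla Q_\nu(x)$ and $y=x_c(\mu)$. Then $x=x_c(\nu)$ and
$$\nabla Q_\nu(x)-\nabla Q_\mu(x)=y-x+\nabla Q_\mu(y)-\nabla Q_\mu(x).$$
Take norms and the supremum over $x$. □

**LEMMA 2.2.** (i) *Replacing $D$ by one of its faces does not increase $d_0$ or $d_1$.*

(ii) *For each full-dimensional polytope $F\subset\mathbb R^k$ there is $K$ with the following property. On every ball with centre $t\ne0$ and radius $|t|/K$, the function $h_F$ equals $h_G$ for some facet $G$.*

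**PROOF.** If $y$ exposes the face $F$, then $h(t+\tau y)-\tau h(y)$ decreases to $h_F(t)$ as $\tau\to\infty$. Hence the difference $Q_\nu-Q_\mu$ formed with $h_F$ is a pointwise limit of translates of the one formed with $h$. This proves (i).

The face exposed by a unit vector lies in some facet, and all nearby vectors expose subsets of that face. Compactness of the sphere and homogeneity give (ii). □

Both distances extend to pairs of finite measures of equal mass. The next lemma takes care of unbounded supports.

**LEMMA 2.3.** *Let $\gamma(n)=n^{-\alpha}$ with $0<\alpha\le2$, or $\gamma(n)=n^{-1}\log(n+1)$. Fix one of the two distances, and let $\mu=\sum_{i\ge1}\mu_i$. Suppose that $\mu_i$ is within $O(i^{-6})$ of a point mass at $0$ and, for each $m\ge1$, within $O(i^{-6}\gamma(m))$ of a measure with at most $m$ atoms. Then $\mu$ is within $O(\gamma(n))$ of a measure with at most $n$ atoms.*

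**PROOF.** Give $n_i=\lfloor n/(4i^2)\rfloor$ atoms to $\mu_i$, and move $\mu_i$ to the origin if $n_i=0$. This uses at most $n$ atoms, and the $i$th error is $O(i^{-2}\gamma(n))$. □

The *order* $k(D)$ is the least $k$ such that $h$ is a real linear combination of support functions of polytopes of dimension at most $k$. Thus $1\le k(D)\le s$, and zonotopes have order one. Decompositions of this kind are characterized and computed by Koutschan, Ponomarchuk and Schicho [10].

The upper bound rests on an adaptive dyadic partition in the spirit of [5].

**LEMMA 2.4.** *Let $F$ be a polytope of dimension $k\ge1$, let $\lambda$ be a measure of mass $M$ on a set of diameter at most $\varrho$, and let $b\ge1$. There is a linear space $E$ of Borel functions such that $\dim E\lesssim b$ and*
$$\sup_x\ \inf_{u\in E}\int|h_F(z-x)-u(z)|\,\lambda(dz)\lesssim\varrho M\,b^{-1-1/k}.$$
*The constants depend on $F$ only.*

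**PROOF.** We include the affine functions in $E$. After translation, projection and scaling, we may assume that $F\subset\mathbb R^k$ and that $\lambda$ is a probability measure on $[0,1)^k$.

If $k=1$, split the interval into $O(b)$ points and $O(b)$ open intervals, each interval having length and mass at most $1/b$. Let $E$ consist of the functions that are affine on every piece. Only the interval containing $x$ causes an error, which is $O(b^{-2})$.

Let $k\ge2$ and use induction. Choose the integer $J$ with $2^{Jk}\le b<2^{(J+1)k}$. For a dyadic cube $B$ of side $2^{-j}$ put
$$a_j=(1+|J-j|)^2,\qquad b_B=\bigl(b\lambda(B)+2^{(J-j)k}\bigr)/a_j .$$
Then $\sum_Bb_B\le2b\sum_ja_j^{-1}\lesssim b$. Call $B$ *heavy* if $b_B\ge1$. There are finitely many heavy cubes, and the unit cube is one of them.

For each heavy $B$ and each facet $G$ of $F$, take the space given by the induction hypothesis for $(G,\lambda|_B,b_B)$ and multiply it by $1_B$. Let $E$ be spanned by these spaces and by the indicators of the children of heavy cubes. Then $\dim E\lesssim b$.

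Fix $x$. Starting from the unit cube, subdivide a cube whenever it is heavy and its distance from $x$ is less than $K$ times its diameter, with $K$ from Lemma 2.2. The resulting partition has $O(1)$ cubes of each size.

On a heavy cube $B$ of the partition, $h_F(\cdot-x)=h_G(\cdot-x)$ for a facet $G$. The error there is $O(2^{-j}\lambda(B)b_B^{-1-1/(k-1)})$. On any other cube we approximate by a constant, with error $O(2^{-j}\lambda(B))$. Since $\lambda(B)\le a_jb_B/b$, both errors are
$$\lesssim b^{-1}2^{-j}a_j\min\{1,b_B^{-1/(k-1)}\}.$$
The sum over $j\ge J$ is $O(b^{-1}2^{-J})$. For $j<J$, the inequality $b_B\ge2^{(J-j)k}/a_j$ bounds the term by $b^{-1}2^{-J}a_j^2\,2^{-(J-j)/(k-1)}$. These terms also sum to $O(b^{-1}2^{-J})$. □

For the lower bound we use the classical method of bump functions [2]. The difficulty is that the bumps must be built from translates of $h$.

**LEMMA 2.5.** *Let $k=k(D)$. There are a $k$-dimensional subspace $L$ and a finite linear combination $\theta$ of translates of $h$ such that $\theta=\theta_0\circ\pi_L$. Here $\pi_L$ is the orthogonal projection, and $\theta_0\ne0$ is continuous with compact support in $L$.*

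**PROOF.** Up to a linear function, $h=\sum_Lu_L\circ\pi_L$. The sum runs over finitely many distinct $k$-dimensional subspaces, and each $u_L$ is a difference of support functions of two full-dimensional polytopes in $L$. By minimality of $k$, some $u=u_L=h_{F_1}-h_{F_2}$ is not a combination of support functions of polytopes of smaller dimension.

Put $\Delta_vu=u(\cdot+v)-u$ and $\Delta=\prod_v\Delta_v^2$, where $v$ runs over the outer facet normals of $F_1$ and $F_2$ in $L$. If a face $G$ lies in the facet with normal $v$, then $h_G$ is affine on every line parallel to $v$, so $\Delta h_G=0$. By Lemma 2.2(ii), $\Delta u$ has compact support.

To show that $\Delta u\ne0$, we use inclusion–exclusion for support functions (compare [1]). Choose $a\in L$ orthogonal to none of the normals. For $F=F_1$ or $F_2$, let $G_i$ be the facets with $a\cdot v>0$, and put $G_I=\bigcap_{i\in I}G_i$.

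Projection along $a$ is injective on $\bigcup_iG_i$. Let $a\cdot t>0$ and $H=\{y:y\cdot t\ge\tau\}$. Then $F\cap H$ and $\bigcup_i(G_i\cap H)$ have the same projection. Additivity of the Euler characteristic gives
$$1[h_F(t)\ge\tau]=\sum_{I\ne\emptyset,\ G_I\ne\emptyset}(-1)^{|I|+1}\,1[h_{G_I}(t)\ge\tau].$$
Integration in $\tau$ yields $h_F(t)=\sum(-1)^{|I|+1}h_{G_I}(t)$. Hence $u$ agrees on the half-space $a\cdot t>0$ with a combination $u'$ of support functions of proper faces.

Each $\Delta_v$ maps the functions that vanish on some translate of this half-space injectively to functions of the same kind. Since $u\ne u'$, it follows that $\Delta u=\Delta(u-u')\ne0$.

For every other subspace $L'$ in the sum, choose $v\in L'^\perp\setminus L^\perp$. The operator $\Delta_v$ annihilates $u_{L'}\circ\pi_{L'}$. On functions of $\pi_L$ it acts as $\Delta_{\pi_Lv}$, which is injective on compactly supported functions. Applying all these operators to $\Delta h$ gives $\theta$. □

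**THEOREM 2.6.** *Suppose (A1)–(A3), and let $k=k(D)$.*

(i) *We have $e_n(\mu)\lesssim n^{-1-1/k}$, uniformly over all $\mu$ on $[0,1]^s$. The same rate holds for each $\mu$ with a finite moment of order greater than one.*

(ii) *For each $n$ there is $\mu$ on $[0,1]^s$, with density between $1/2$ and $2$, such that $e_n(\mu)\gtrsim n^{-1-1/k}$. The constant depends on $D$ only. There is also a single such $\mu$ with $e_n(\mu)\gtrsim n^{-1-1/k}(\log n)^{-2}$ for all $n$.*

(iii) *If some face of $D$, possibly $D$ itself, is a simplex of dimension $l\ge1$, then $e_n(\mu)\gtrsim n^{-1-1/l}$ for every absolutely continuous $\mu$.*

**PROOF.** (i) We thin out the support repeatedly, as in [12], using the rounding argument of [3]. Start from a finitely supported measure on the cube within $n^{-2}$ of $\mu$.

Suppose the current measure has $N$ atoms $z_i$ with weights $w_i$, and $N$ is large. Apply Lemma 2.4 to each polytope in a decomposition of $h$. This gives a space $E$ of dimension at most $N/2$ that contains the constants and approximates every $h(\cdot-x)$ with mean error $O(N^{-1-1/k})$.

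Take a vertex $\epsilon$ of the polytope
$$\Bigl\{\epsilon\in[-1,1]^N:\ \sum_i\epsilon_iw_iu(z_i)=0\ \text{ for all }u\in E\Bigr\}.$$
At least $N/2$ of its coordinates are $\pm1$. After replacing $\epsilon$ by $-\epsilon$ if necessary, at least $N/4$ equal $-1$. The weights $(1+\epsilon_i)w_i$ then define a probability measure with at most $3N/4$ atoms, at distance $O(N^{-1-1/k})$ from the previous one.

Repeat until at most $n$ atoms remain. The errors are dominated by a geometric series with sum $O(n^{-1-1/k})$. For unbounded support, apply Lemma 2.3 to the restrictions of $\mu$ to dyadic shells. The product of mass and diameter decays geometrically along the shells.

(ii) Take $\theta$ from Lemma 2.5 with $\|\theta\|_\infty=1$, and put $\theta_{y,\delta}(z)=\theta((z-y)/\delta)$. Since $h$ is positively homogeneous,
$$\Bigl|\int\theta_{y,\delta}\,d(\nu-\mu)\Bigr|\lesssim d_0(\mu,\nu)/\delta .\tag{2.1}$$

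The unit cube contains a product $B\times B'$ of cubes in $L$ and $L^\perp$. For each $j\ge1$, choose $2^j$ functions $\theta_{ji}$ of the form $\theta_{y,\delta}$, with $\delta\asymp2^{-j/k}$, whose supports in $L$ are disjoint subsets of $B$. Let the density of $\mu$ on the unit cube be proportional to
$$\rho=1+1_{B\times B'}\sum_j\eta_j\sum_i\epsilon_{ji}\theta_{ji},\qquad\epsilon_{ji}=\pm1,\quad\eta_j\ge0,\quad\sum_j\eta_j\le\tfrac14 .$$

Call $\theta_{ji}$ *good* if $|\int\theta_{ji}\rho|\ge\eta_j\int_{B\times B'}\theta_{ji}^2$. Once the signs on the other levels are fixed, this property depends only on $\epsilon_{ji}$, and it holds for at least one of the two signs. If more than $n$ functions on level $j$ are good, one of them vanishes at all atoms of $\nu$. Then (2.1) gives $d_0\gtrsim\eta_j2^{-j(1+1/k)}$.

For the first assertion, use a single level with $n<2^j\le2n$ and $\eta_j=1/4$. For the second, take $\eta_j=1/(8j^2)$ and independent random signs. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely at least $2^j/4$ functions are good on every sufficiently high level.

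(iii) By Lemma 2.2(i), a projection and a linear change of variables, we may assume that $s=l$ and that $h(t)=\max\{0,t_1,\dots,t_l\}$ up to a linear function. Write this maximum as $\int_0^\infty(1-\prod_i1[t_i\le\tau])\,d\tau$. Taking differences along the $l$ coordinate vectors and along $(1,\dots,1)$ gives, up to sign,
$$\theta(t)=\int_{-1}^0\prod_i1[\tau-1<t_i\le\tau]\,d\tau .$$
This function has compact support and integral one, and it satisfies (2.1).

As $\delta\to0$, the functions $y\mapsto\delta^{-l}\int\theta_{y,\delta}\,d\mu$ converge in $L^1$ to the density of $\mu$. Hence they exceed a fixed positive number on sets whose volume is bounded below. The points $y$ for which $\theta_{y,\delta}$ is nonzero at some atom of $\nu$ fill a volume $O(n\delta^l)$. Let $\delta$ be a small multiple of $n^{-1/l}$, and choose $y$ in the first set but not in the second. Then (2.1) gives $d_0\gtrsim\delta^{l+1}$. □

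**REMARK 2.7.** If $W$ has $s+1$ columns, then $D$ is an $s$-simplex, and (i) and (iii) match. If $D$ has interior points, the measures in (ii) make $Q_\mu$ strongly convex on compact convex subsets of the open cube [19]. Thus the strong convexity hypothesis of [15] does not improve the rate.

## 3. Exact exponents for two random right-hand sides

Let $s=2$. Denote the outer unit normals of the edges of $D$ by $v_j$ and the edge lengths by $\ell_j$. A segment counts as two opposite edges. Put
$$S(\xi)=\sum_j\frac{\ell_j}{v_j\cdot\xi}.$$
This rational function vanishes identically if and only if $D$ is centrally symmetric, and we then set $r=\infty$. Otherwise, let $r$ be the highest order of a zero of $S$ on the unit circle, with $r=0$ if there is none.

Call $D$ *exceptional* if $1\le r<\infty$ and every zero of order $r$ is parallel to an edge. This requires a pole to cancel, so it can occur only if two edges are parallel and equally long.

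**THEOREM 3.1.** *Suppose (A1)–(A3) with $s=2$, and put*
$$\alpha=2-\frac2{r+4}.$$

(i) *If $\mu$ has a bounded density, then $e_n(\mu)\gtrsim n^{-\alpha}$.*

(ii) *Let $\mu$ have a Schwartz density. If $D$ is not exceptional, then $e_n(\mu)\lesssim n^{-\alpha}$. If $D$ is exceptional, then $e_n(\mu)\lesssim n^{-\alpha+\varepsilon}$ for every $\varepsilon>0$.*

For $r=\infty$ we have $k(D)=1$, and Theorem 2.6 gives both bounds. So let $r<\infty$. The scenarios for (ii) will lie on $m$ parallel lines orthogonal to a zero of $S$. Passing to the lines costs $m^{-3-r}$, and passing from the lines to $n$ points costs $m/n^2$. The proof of (i) shows that no other arrangement does better.

Let $\lambda_j$ be length measure on the ray $\mathbb R_+v_j$, and let $v_j^\perp$ be a unit vector orthogonal to $v_j$. In the sense of distributions,
$$\nabla^2h=\sum_j\ell_j\,v_j^\perp(v_j^\perp)^T\lambda_j,\qquad(v_j\cdot\nabla)\lambda_j=\delta_0 .\tag{3.1}$$
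Define the homogeneous polynomials $P=|\xi|^2\prod_j(v_j\cdot\xi)$ and $R=S\prod_j(v_j\cdot\xi)$. Then $\deg P=\deg R+3$, and (3.1) gives $P(\partial)h=R(\partial)\delta_0$. With $\sigma=\nu-\mu$ and $f=Q_\nu-Q_\mu$, we obtain
$$P(\partial)f=-R(\partial)\sigma,\qquad\hat h(\xi)=iS(\xi)/|\xi|^2\ \text{ on }\{P\ne0\}.\tag{3.2}$$
Here $\hat u(\xi)=\int u(z)e^{-iz\cdot\xi}\,dz$.

**PROOF OF THEOREM 3.1(ii).** By Lemma 2.3 and a smooth partition of unity, it suffices to give a uniform bound for smooth functions $\rho\ge0$ on the unit disc, vanishing outside it, whose derivatives up to a large fixed order are bounded by one.

Suppose first that $D$ is not exceptional. Choose a unit vector $\omega$, parallel to no edge, at which $S$ vanishes to order $r$, and make it the first coordinate vector. For integers $1\le m\le N$ and a real number $\beta$, use the nodes
$$\bigl(a/m,\ (b+a\beta)/N\bigr),\qquad a,b\in\mathbb Z,\tag{3.3}$$
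with weights $\rho/(mN)$. Only $O(mN)$ weights are nonzero.

By Poisson summation, the weights sum to $\int\rho+O(m^{-3-r})$. The mass can therefore be corrected by a change of this size in total variation. Put $\tilde h(z)=h(z-x)-h(-x)$, so that $|\tilde h(z)|\lesssim|z|$. It remains to bound the quadrature error for $u=\rho\tilde h$, uniformly in $x$.

*Step 1: passing to the lines $z_1=a/m$.* The error is $\sum_{l\ne0}\hat u(2\pi lm\omega)$. Let $\xi=2\pi lm\omega$, and let $\varrho$ be a small fixed multiple of $|\xi|$. On the disc of radius $\varrho$ about $\xi$, (3.2) gives
$$|\hat h(\zeta)|\lesssim|\zeta-\xi|^r|\xi|^{-3-r}.$$
Write $\rho=\rho_1+\rho_2$, where $\hat\rho_1$ is $\hat\rho$ cut off smoothly to the disc of radius $\varrho$ about $0$. Then $\int|z||\rho_2(z)|\,dz$ is smaller than any prescribed negative power of $\varrho$, up to a constant. The contribution of $\rho_1$ to $\hat u(\xi)$ is
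$$(2\pi)^{-2}\int\hat\rho_1(\xi-\zeta)e^{-ix\cdot\zeta}\hat h(\zeta)\,d\zeta=O(|\xi|^{-3-r}).$$
Thus the error of this step is $O(m^{-3-r})$.

*Step 2: passing to the nodes.* By continuity we may assume $x_1\notin\mathbb Z/m$. Let $s_j$ be the slope of $v_j$, and put $t_{ja}=x_2+s_j(a/m-x_1)$. On the line $z_1=a/m$, the second derivative of $u$ is $\sum_jc_{ja}\delta_{t_{ja}}$ plus a function of uniformly bounded variation. Here
$$c_{ja}=\ell_j|v_j\cdot\omega|\,\rho(a/m,t_{ja})$$
if the line meets the ray $x+\mathbb R_+v_j$, and $c_{ja}=0$ otherwise. By Poisson summation, the error on this line is
$$-\sum_j\sum_{l\ne0}\frac{c_{ja}}{(2\pi lN)^2}\,e^{2\pi il(a\beta-Nt_{ja})}+O(N^{-3}).$$

The sequence $(c_{ja})_a$ samples $\rho$ along a ray, so its total variation is bounded. The numbers $a\beta-Nt_{ja}$ form an arithmetic progression with difference $\beta_j=\beta-s_jN/m$. Summation by parts over the $O(m)$ lines, each with weight $1/m$, bounds the error by a multiple of
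$$\frac{Z(\beta)}{mN^2}+\frac1{N^3},\qquad Z(\beta)=\sum_j\sum_{l\ge1}\frac1{l^2\operatorname{dist}(l\beta_j,\mathbb Z)}.$$
Since $y\mapsto y^{3/4}$ is subadditive, $\int_0^1Z^{3/4}\,d\beta\lesssim\sum_ll^{-3/2}$. Hence some $\beta$, independent of $x$, has $Z(\beta)\lesssim1$.

The total error is $O(m^{-3-r}+m^{-1}N^{-2})$. Choosing $m\asymp n^{2/(r+4)}$ and $N\asymp n/m$ gives $O(n^{-\alpha})$.

If $D$ is exceptional, fix a small $\eta>0$ and take $\omega$ at angle $m^{\eta-1}$ from a zero of order $r$. In Step 1, let $\varrho$ be a small multiple of $|\xi|m^{\eta-1}\ge|\xi|^\eta$. The disc about $\xi$ then avoids $\{P=0\}$, and $|\hat h|\lesssim m^{(\eta-1)r}|\xi|^{-3}$ on it. Step 1 now gives $O(m^{-3-r+\eta r})$. The constants in Step 2 do not depend on $\omega$, so the assertion follows. □

For the lower bounds here and in §4, we first remove parallel edges. For each parallel pair, subtract from $h$ the support function of the shorter edge, or of either edge if the lengths agree. By Lemma 2.2(i), this increases $d_0$ and $d_1$ by at most a constant factor. It leaves $S$ unchanged, and (3.1) now holds with pairwise nonparallel $v_j$. The zeros of $R$ on the circle are then exactly those of $S$, with the same orders.

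Write $u_t=t^{-2}u(\cdot/t)$. If $\kappa=R(\partial)u$ with $u$ in the Schwartz class, then (3.2) gives $\sigma*\kappa_t=-t^{-3}f*(P(\partial)u)_t$. Hence
$$\|\sigma*\kappa_t\|_\infty\lesssim d_\iota\,t^{\iota-3}\qquad(\iota=0,1).\tag{3.4}$$
For $\iota=1$ one derivative has been moved to $f$. The constant is uniform over bounded sets of Schwartz functions $u$.

Fix a Schwartz probability density $\Phi$ with $\hat\Phi$ supported in the unit disc. The next lemma shows that good scenarios resemble $\mu$ on coarse scales, in spite of the zeros of $R$.

**LEMMA 3.2.** *Let $\mu,\nu$ satisfy (A3). For $0<t\le1$ and $\iota=0,1$,*
$$\|\sigma*\Phi_t\|_1\lesssim X^{1/(2r+3)},\qquad X=d_\iota\,t^{\iota-3-r}.$$

**PROOF.** A dyadic and angular partition of unity in frequency writes $\sigma*\Phi_t$ as a finite sum of uniformly convergent series
$$\sum_{i\ge0}u^i,\qquad u^i=\sigma*\kappa_{2^it}*\Phi_t .$$
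In each series, $\hat\kappa\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is supported in a sector containing at most one ray of zeros of $R$. Let $\tau$ be a unit vector orthogonal to that ray, or any unit vector if there is none. Then $(\tau\cdot\xi)^r\hat\kappa/R$ is smooth. By (3.4),
$$\|u^i\|_1\lesssim1,\qquad\|\partial_\tau^ru^i\|_\infty\lesssim2^{-i(r+2)}X.$$

On an interval of length $b$, Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give
$$\sup|u|\lesssim b^{-1}\int|u|+b^r\sup|u^{(r)}|.$$
Let $\varrho\ge1$. Apply this with $b=2^{i+1}\varrho^2$ on the lines parallel to $\tau$, and integrate over the disc of radius $\varrho$. This yields
$$\int_{|x|\le\varrho}|u^i|\lesssim2^{-i}\bigl(\varrho^{-1}+\varrho^{2r+2}X\bigr).$$

The function $\sigma*\Phi_t$ has integral zero, so its $L^1$ norm is twice that of its negative part. The negative part is at most $\mu*\Phi_t$, whose mass outside the disc is $O(1/\varrho)$ by (A3). Therefore $\|\sigma*\Phi_t\|_1\lesssim\varrho^{-1}+\varrho^{2r+2}X$. Optimize in $\varrho$ if $X\le1$. For $X>1$ the assertion is trivial. □

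On fine scales, in contrast, good scenarios must cluster. This is a quantitative relative of the principle that a measure whose spectrum misses a sector has dimension at least one [14]. Put $\Lambda(x)=(1+|x|)^{-3}$.

**LEMMA 3.3.** *Let $\mu$ have a bounded density, and let $z$ be an atom of $\nu$ of weight $w$. For $0<\delta\le t\le1$,*
$$w/\delta\lesssim d_0/\delta^2+t\,\bigl(1+\nu*\Lambda_t(z)\bigr).$$

**PROOF.** Choose three even functions:

- a smooth function $a\ge0$ on the unit circle, not identically zero, that vanishes near the zeros of $R$;
- a Schwartz function $p\ge0$ on $\mathbb R$ with $p(0)>0$ and $\hat p$ compactly supported;
- a real function $\chi\in C_c^\infty(\mathbb R)$ equal to one near $0$.

Define the real function
$$T(x)=\int_{|\omega|=1}a(\omega)\int_{\mathbb R}\hat p(\delta y)\bigl(1-\chi(ty)\bigr)e^{iy\,x\cdot\omega}\,dy\,d\omega .$$
Fourier inversion gives
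$$T(x)=\frac{2\pi}\delta\int a(\omega)\,p(x\cdot\omega/\delta)\,d\omega+O(1/t).\tag{3.5}$$
The first term is nonnegative, and it is of order $1/\delta$ at $x=0$.

The transform $\hat T$ is a constant multiple of $a(\xi/|\xi|)\,|\xi|^{-1}\hat p(\delta|\xi|)(1-\chi(t|\xi|))$. A dyadic partition gives $T=\sum_bb\,(\kappa^b)_b$, where $b$ runs over the powers of two with $\delta\lesssim b\lesssim t$. The transforms of the $\kappa^b$ have uniformly bounded derivatives of each order. They are supported in a fixed compact set on which $R\ne0$. Using (3.4), we obtain
$$\|\sigma*T\|_\infty\lesssim d_0/\delta^2,\qquad\|T\|_1\lesssim t,\qquad|T(x)|\lesssim t^2|x|^{-3}.$$

Use the last estimate for $|x|\ge t$ and (3.5) for $|x|<t$. For a suitable constant $K$, the function $T+Kt\Lambda_t$ is then nonnegative everywhere and $\gtrsim1/\delta$ at the origin. Thus
$$w/\delta\lesssim\nu*T(z)+Kt\,\nu*\Lambda_t(z).$$
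Finally, $\nu*T=\sigma*T+\mu*T$, and $|\mu*T|\lesssim t$ because the density is bounded. □

**PROOF OF THEOREM 3.1(i).** Suppose that $\nu$ has at most $n$ atoms and that $d_0\le\varepsilon:=\varepsilon_0n^{-\alpha}$. Put
$$\delta=Kn\varepsilon,\qquad t=\eta/(n^2\varepsilon).$$
We choose first $K$ large, then $\eta$ small, and then $\varepsilon_0$ small. Since $3/2\le\alpha<2$, we have $\delta/t\le K\varepsilon_0^2/\eta\le1$, and $t\le1$ for large $n$.

The atoms of weight at least $1/(2n)$ carry at least half the mass. At such an atom $z$,
$$w/\delta\ge\frac1{2Kn^2\varepsilon},\qquad d_0/\delta^2\le\frac1{K^2n^2\varepsilon}.$$
For $K$ large and $\eta$ small, Lemma 3.3 therefore gives $\nu*\Lambda_t(z)\gtrsim1/\eta$. The same bound holds on the disc of radius $t$ about $z$, because $\Lambda$ changes by a bounded factor over unit distances.

Let $Y$ be the union of these discs. Since $\int\nu*\Lambda_t=\int\Lambda<\infty$, the area of $Y$ is $O(\eta)$. Hence
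$$\int_Y\mu*\Phi_t\lesssim\eta,\qquad\int_Y\nu*\Phi_t\ge\frac12\int_{|x|\le1}\Phi>0 .$$
For small $\eta$, this bounds $\|\sigma*\Phi_t\|_1$ below by a constant independent of $\varepsilon_0$ and $n$. On the other hand, $\alpha(r+4)=2r+6$ gives
$$d_0\,t^{-3-r}\le\eta^{-3-r}\varepsilon_0^{\,r+4}.$$
For small $\varepsilon_0$, this contradicts Lemma 3.2. □

**EXAMPLE 3.4.** Regard the $v_j$ as complex numbers of modulus one. Then $S(1,i)$ is the conjugate of $\sum_j\ell_jv_j=0$, so $|\xi|^2$ divides $R$. For a triangle the quotient is constant, and $\alpha=3/2$. For a quadrilateral without parallel sides it is linear, so $r=1$ and $\alpha=8/5$. This proves the assertions about (1.3), where $a=1$ gives a square.

Every finite $r$ occurs. Take $r+4$ pairwise nonparallel unit vectors $u_0,\dots,u_{r+3}$ and expand in partial fractions:
$$\frac{|\xi|^2(u_0\cdot\xi)^r}{\prod_{j\ge1}u_j\cdot\xi}=\sum_{j\ge1}\frac{c_j}{u_j\cdot\xi}.$$
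The $c_j$ are real and nonzero, and evaluation at $(1,i)$ gives $\sum_jc_ju_j=0$. Hence there is a polygon with edge lengths $|c_j|$ and normals $(\operatorname{sign}c_j)u_j$. It is not exceptional. Thus the optimal exponents for a nondegenerate bivariate normal distribution are exactly $\frac32,\frac85,\frac53,\frac{12}7,\dots$ and their limit $2$.

## 4. Approximation of optimal solutions

We return to arbitrary $s$. The logarithm in the next theorem has the same origin as in Schmidt's theorem on rectangles [18], and we adapt Halász's Riesz product [7]. Those results do not apply directly, because $d_1$ controls only certain combinations of cone probabilities, whose errors may cancel. Lemma 3.2 allows us to isolate one cone.

**THEOREM 4.1.** *Suppose (A1)–(A3), and let $\mu$ be absolutely continuous.*

(i) *If $D$ is a zonotope, then $e'_n(\mu)\asymp1/n$.*

(ii) *If $D$ is not a zonotope, then $e_n'(\mu)\gtrsim(\log n)/n$.*

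(iii) *If $s=2$ and $\mu$ has a Schwartz density, then $e'_n(\mu)\lesssim(\log n)/n$.*

**PROOF.** (i) Up to a linear function, $h(t)=\sum_j|a_j\cdot t|$ with $a_j\neq0$. Consider the $O(m)$ half-spaces bounded by the quantiles of order $i/m$ of the variables $a_j\cdot z$. By Carathéodory's theorem, some probability measure with $O(m)$ atoms gives these half-spaces the same probabilities as $\mu$. For each $j$, the two distribution functions of $a_j\cdot z$ then differ by at most $1/m$. Hence $d_1\lesssim1/m$.

Conversely, at an atom of weight at least $1/n$, the subdifferential of $Q_\nu$ has diameter at least $(\operatorname{diam}D)/n$. Since $Q_\mu$ is differentiable, $d_1\gtrsim1/n$.

(ii) A polytope all of whose two-dimensional faces are centrally symmetric is a zonotope [21, §7.3]. By Lemma 2.2(i) and a projection, we may therefore assume $s=2$ and $r<\infty$. Remove parallel edges as in §3. Choose coordinates such that $v_1=(0,1)$ and $\mu([0,1]^2)>0$. We may also assume $d_1\le n^{-1/2}$.

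*Step 1: isolating one cone.* Apply Lemma 3.2 with $\iota=1$ and $t=n^{-1/(4r+8)}$, and put $\gamma=1/(8r+12)$. For every bounded Lipschitz function $u$ we obtain
$$\Bigl|\int u\,d\sigma\Bigr|\lesssim\|\sigma*\Phi_t\|_1\|u\|_\infty+t\operatorname{Lip}u\lesssim n^{-\gamma}(\|u\|_\infty+\operatorname{Lip}u).\tag{4.1}$$

Let $\Theta$ be Lipschitzian with support in $[-1,1]^2$, and put $I_j\Theta(z)=\int_0^\infty\Theta(z-\tau v_j)\,d\tau$. By (3.1),
$$\int\partial_1f\,\partial_1\Theta\,dx=-\sum_j\ell_j(v_j\cdot v_1)^2\int I_j\Theta\,d\sigma .$$
The derivative of $I_j\Theta$ along $v_j$ is $\Theta$, and its derivative along $v_1$ is $I_j\partial_2\Theta$. For $j\ne1$ these two directions are independent. Thus (4.1) gives
$$\Bigl|\int I_1\Theta\,d\sigma\Bigr|\lesssim d_1\|\partial_1\Theta\|_1+n^{-\gamma}\bigl(\|\Theta\|_\infty+\|\partial_2\Theta\|_\infty\bigr).\tag{4.2}$$

*Step 2: the test function.* Choose the integer $l$ with $Kn\le2^l<2Kn$, where $K$ is a large constant, and put $J=\lfloor(\gamma/3)\log_2n\rfloor$. For $1\le i\le J$, divide the unit square into dyadic rectangles of width $2^{i-l}$ and height $2^{-i}$. Call a rectangle *free* if neither it nor the congruent rectangle directly below it contains an atom of $\nu$ in its closure. On each level, all but $O(n)$ rectangles are free.

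Let $H_B$ equal $1$ on the lower left and upper right quarters of a rectangle $B$, equal $-1$ on the other two quarters, and vanish elsewhere. Its double primitive
$$T_B(z)=\int_{-\infty}^{z_1}\int_{-\infty}^{z_2}H_B$$
is a product of two tent functions. It vanishes outside $B$ and satisfies $0\le T_B\le|B|/4$.

Let $F_i$ be the sum of the $H_B$ over the free rectangles of level $i$. For $0<\eta\le1/2$ put
$$\Psi=\prod_{i=1}^J(1+\eta F_i)-1.$$
Consider a product of distinct $F_i$ with least index $i$ and greatest index $i'$. It is a sum of functions $\pm H_B$ over disjoint rectangles of width $2^{i-l}$ and height $2^{-i'}$, each contained in a free rectangle. In particular, $\int\Psi=0$. Since $\Psi\ge-1$ and $\Psi$ vanishes outside the unit square, $\|\Psi\|_1\le2$.

Write $u^\flat(x)=2^J\int_0^{2^{-J}}u(x_1,x_2+y)\,dy$, and set $\Theta(x)=\int_{-\infty}^{x_1}\Psi^\flat(y,x_2)\,dy$. The expansion of $\Psi$ has fewer than $2^J$ products. The primitive of each with respect to $x_1$ is bounded by $2^{J-l}$ and vanishes outside the square. Hence $\Theta$ is admissible in (4.2), and
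$$\|\partial_1\Theta\|_1\le2,\qquad\|\Theta\|_\infty+\|\partial_2\Theta\|_\infty\lesssim2^{3J-l}\le n^\gamma2^{-l}.\tag{4.3}$$

*Step 3: the main term.* The function $I_1\Theta$ arises from the expansion of $\Psi$ by replacing each $H_B$ with $T_B^\flat$. It therefore vanishes at all atoms of $\nu$. Moreover, $\int T_B^\flat\,d\mu=\int T_B\,d\mu^\flat$, where $\mu^\flat$ is an average of small translates of $\mu$. Since $\mu$ has a density, $\mu^\flat\to\mu$ in total variation as $n\to\infty$.

Consequently there is $\vartheta>0$ such that, for large $n$, every subset of the square with area at least $1-\vartheta$ has $\mu^\flat$-measure at least $\frac12\mu([0,1]^2)$. Take $K$ large. Then on each level, the sum of the $T_B$ over the free rectangles is $\gtrsim2^{-l}$ on a set of this area. Thus the linear terms of $\Psi$ contribute at least $c_0\eta J2^{-l}$ to $\int I_1\Theta\,d\mu$, where $c_0>0$ does not depend on $\eta$ or $n$.

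A product with $i'-i=b\ge1$ contributes at most $2^{-l-b}$ times its coefficient in absolute value. All nonlinear terms together are therefore bounded by
$$J2^{-l}\sum_{b\ge1}\eta^2(1+\eta)^{b-1}2^{-b}\le2\eta^2J2^{-l}.$$
For small fixed $\eta$, the left side of (4.2) is $\gtrsim J2^{-l}$. By (4.3), the right side is $\lesssim d_1+2^{-l}$. For large $n$ it follows that $d_1\gtrsim J2^{-l}\asymp(\log n)/n$.

(iii) Repeat the proof of Theorem 3.1(ii) with $m=N\asymp\sqrt n$, with any $\omega$ parallel to no edge, and with $u=\rho\,\partial_ih(\cdot-x)$ for $i=1,2$. In Step 1 we now have $|\hat u(\xi)|\lesssim|\xi|^{-2}$, so the error is $O(m^{-2})$.

In Step 2, the function $u$ has jumps in place of kinks. For almost every $x$, the error on the $a$th line is
$$m^{-1}\sum_jc'_{ja}\bigl(\{a\beta_j+y_j\}-\tfrac12\bigr)+O(m^{-2}),\qquad\beta_j=\beta-s_j .$$
Here braces denote the fractional part, $y_j$ does not depend on $a$, and $(c'_{ja})_a$ has bounded total variation.

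Finitely many translates of the set of badly approximable numbers have a common point [17]. So we can choose $\beta$ such that all $\beta_j$ are badly approximable, a device familiar from directional discrepancy [4]. Sums of $\{a\beta_j+y\}-\frac12$ over $O(m)$ consecutive integers $a$ are then $O(\log m)$, uniformly in $y$ [11, Chapter 2, Theorems 3.4 and 5.1]. Summation by parts gives the total error $O(m^{-2}\log m)$. Lemma 2.3 completes the proof. □

**REMARK 4.2.** Let $\mu$ be a nondegenerate normal distribution, and let $D$ have interior points. Then $\nabla Q_\mu$ is Lipschitzian, and $Q_\mu$ is strongly convex on bounded convex sets [19]. All the problems in Proposition 2.1(iii) thus satisfy the hypotheses of [15, Theorem 2.2], and Theorem 4.1 applies to the largest error in their solutions. For $s=2$, the rate $n^{-1/4}$ obtainable from that theorem improves to exactly $1/n$ if $D$ is centrally symmetric, and to exactly $(\log n)/n$ otherwise.

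Two questions remain open for $s\ge3$. We have not determined the power of the logarithm in $e'_n(\mu)$. Nor have we determined the exponent of $e_n(\mu)$ for an individual smooth density when $D$ has no simplex of dimension $k(D)$ among its faces.

## References

[1] Bakaev, E., Brunck, F., Hertrich, C., Stade, J. and Yehudayoff, A. (2025). Better Neural Network Expressivity: Subdividing the Simplex. arXiv:2505.14338.

[2] Bakhvalov, N. S. (1959). On the Approximate Calculation of Multiple Integrals. English translation in *J. Complexity* **31** (2015) 502–516.

[3] Beck, J. and Fiala, T. (1981). "Integer-Making" Theorems. *Discrete Appl. Math.* **3** 1–8.

[4] Bilyk, D., Ma, X., Pipher, J. and Spencer, C. (2011). Directional Discrepancy in Two Dimensions. *Bull. London Math. Soc.* **43** 1151–1166.

[5] Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$. *Mat. Sbornik* **73** 331–355.

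[6] Dudley, R. M. (1969). The Speed of Mean Glivenko–Cantelli Convergence. *Ann. Math. Statist.* **40** 40–50.

[7] Halász, G. (1981). On Roth's Method in the Theory of Irregularities of Point Distributions. *Recent Progress in Analytic Number Theory*, Vol. 2, Academic Press, London, 79–94.

[8] Heitsch, H., Leövey, H. and Römisch, W. (2016). Are Quasi-Monte Carlo Algorithms Efficient for Two-Stage Stochastic Programs? *Comput. Optim. Appl.* **65** 567–603.

[9] Henrion, R. and Römisch, W. (2022). Problem-Based Optimal Scenario Generation and Reduction in Stochastic Programming. *Math. Programming* **191** 183–205.

[10] Koutschan, C., Ponomarchuk, A. and Schicho, J. (2024). Representing Piecewise-Linear Functions by Functions with Minimal Arity. arXiv:2406.02421.

[11] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley, New York.

[12] Matoušek, J. (1996). Improved Upper Bounds for Approximation by Zonotopes. *Acta Math.* **177** 55–73.

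[13] Nikolov, A. (2017). Tighter Bounds for the Discrepancy of Boxes and Polytopes. *Mathematika* **63** 1091–1113.

[14] Roginskaya, M. and Wojciechowski, M. (2006). Singularity of Vector Valued Measures in Terms of Fourier Transform. *J. Fourier Anal. Appl.* **12** 213–223.

[15] Römisch, W. and Schultz, R. (1993). Stability of Solutions for Stochastic Programs with Complete Recourse. *Math. Oper. Res.* **18** 590–609.

[16] Römisch, W. and Schultz, R. (1996). Lipschitz Stability for Stochastic Programs with Complete Recourse. *SIAM J. Optim.* **6** 531–547.

[17] Schmidt, W. M. (1966). On Badly Approximable Numbers and Certain Games. *Trans. Amer. Math. Soc.* **123** 178–199.

[18] Schmidt, W. M. (1972). Irregularities of Distribution VII. *Acta Arith.* **21** 45–50.

[19] Schultz, R. (1994). Strong Convexity in Stochastic Programs with Complete Recourse. *J. Comput. Appl. Math.* **56** 3–22.

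[20] Shapiro, A. (1994). Quantitative Stability in Stochastic Programming. *Math. Programming* **67** 99–108.

[21] Ziegler, G. M. (1995). *Lectures on Polytopes*. Springer-Verlag, New York.
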